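# Growth Exponents of the Safe Radius in Polytopic Stochastic Difference Inclusions with a Quadratic Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider inclusions $x^+\in\{Ax+v\}$ in which $A$ ranges over a polytope of matrices with a common non-strict quadratic Lyapunov function. The inputs $v$ are i.i.d. and centered, with positive definite covariance and all moments finite. How large must a ball be to remain safe for $N$ steps against an adversary who knows the whole input sequence? Without that knowledge, a radius of order $\sqrt N$ suffices.

We determine all possible upper growth exponents of this radius, in every dimension. In the plane they form the set $\{0,\frac12\}\cup[\frac23,\frac34]\cup[\frac56,1]$. The gap $(\frac34,\frac56)$ closes in dimension three, and the gap $(\frac12,\frac23)$ closes in dimension four. Every value is attained with at most two vertices. For an oscillator with uncertain damping and irrational frequency, we express the exponent through the continued fraction of the frequency.

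## 1 Introduction

Ghanbarpour and Sankaranarayanan [1] call an inclusion $x^+\in G(x,v)$ safe if, for most input sequences, no solution enters the unsafe set. The inputs are drawn before the solution is selected, so the adversary has foresight. Their supermartingale bound withstands this adversary when $G$ has a convex graph and the barrier function is concave.

Their first numerical example selects a matrix from a segment and adds a random input. For such polytopic systems the graph is generally not convex, and the usual certificate is a quadratic form. Suppose that no matrix in the polytope increases a given positive definite form. An adversary who must choose each matrix before seeing the input then reaches a distance of order at most $\sqrt N$ in $N$ steps. We ask which growth rates become possible with foresight.

Let $\alpha$ be the upper growth exponent of the expected largest distance reachable within $N$ steps. For centered i.i.d. inputs with positive definite covariance and all moments finite, Theorem 13 gives the complete list.

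| Dimension | Possible values of $\alpha$ |
|---|---|
| $1$ | $\{0,\frac12,1\}$ |
| $2$ | $\{0,\frac12\}\cup[\frac23,\frac34]\cup[\frac56,1]$ |
| $3$ | $\{0,\frac12\}\cup[\frac23,1]$ |
| $\ge4$ | $\{0\}\cup[\frac12,1]$ |

The exponents strictly between $\frac12$ and $1$ come from irrational rotations. By waiting for the right moment, the adversary can use a dissipative matrix to change the phase while losing almost no amplitude. The gaps also make safety bounds improve themselves: in dimension at most three, an exponent below $\frac23$ implies growth $O(\sqrt N)$.

Section 3 develops upper and lower bounds. Sections 4 and 5 establish the gaps, and Section 6 constructs all the listed exponents.

### 1.1 Related Work

Supermartingale barrier functions are developed by Prajna et al. [2] and, for finite horizons, by Steinhardt and Tedrake [3]. The Lyapunov theory of Teel et al. [4] for stochastic difference inclusions concerns causal solutions. Grammatico et al. [5] show that causality matters for robustness. Thus it is known that foresight can do harm. To our knowledge, the growth rates it produces have not been classified.

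The closest results concern switched systems without noise. Protasov and Jungers [6] combine a rotation and a projection to obtain matrix products with growth exponent $\frac13$. Varney and Morris [7] obtain further exponents, and Morris [8] obtains highly irregular growth. We take from [6] the idea of projecting at the near-returns of an irrational rotation, where the loss is quadratic in the angle. Morris [9] proves that products from a finite planar family with joint spectral radius one are bounded or grow linearly. In our setting all products are bounded. The growth comes from choosing them to match the noise, and intervals of exponents already occur in the plane.

Vladimirov et al. [10] and Güntürk and Thao [11] prove bounded variation of trajectories for paracontractions and projections. The induction in Section 4 is in a similar spirit. The splitting used in Lemma 6 is a form of the truncated variation method; see Łochowski [12].

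**Notation.** We write $|x|$ for the Euclidean norm, $\|M\|$ for the operator norm, $s_2(M)$ for the second largest singular value, and $\|t\|_{\mathbb Z}$ for the distance from $t$ to $\mathbb Z$. A contraction is a matrix with $\|M\|\le1$. The standard basis is $e_1,e_2,\dots$, and $\Pi=\operatorname{diag}(1,0)$. Constants $c,C>0$ may change between lines. They may depend on the system, the input law and fixed parameters, but not on the horizon or the time scale.

## 2 Preliminaries

### 2.1 Continued Fractions

Let $\theta$ be irrational. A *denominator* of $\theta$ is the denominator $q$ of one of its convergents, and $q^-,q^+$ are the preceding and following ones. We use two standard facts [13].

- We have $1/(2q^+)<\|q\theta\|_{\mathbb Z}<1/q^+$ for $q>1$, and $\|k\theta\|_{\mathbb Z}\ge\|q\theta\|_{\mathbb Z}$ for $1\le k<q^+$.
- Any $q$ consecutive multiples of $\theta$ come within $2/q$ of every point modulo one.

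Put $\nu(\theta)=\limsup_{q\to\infty}\log q^+/\log q$. This takes every value in $[1,\infty]$ and equals $1$ for almost every $\theta$. The first fact gives
$$\|k\theta\|_{\mathbb Z}\ge ck^{-\nu'}\qquad(k\ge1)\tag{1}$$
for each $\nu'>\nu(\theta)$. If $\theta$ is badly approximable, meaning that $q^+/q$ is bounded, then (1) also holds with $\nu'=1$. Expressions involving $\nu=\infty$ are read as limits.

### 2.2 Polytopic Stochastic Difference Inclusion

For distinct matrices $A_1,\dots,A_m$, consider
$$\Sigma:\quad x^+\in G(x,v)=\{Ax+v: A\in\operatorname{co}\{A_1,\dots,A_m\}\},\qquad x\in\mathbb R^n .$$
The following assumptions hold throughout.

**Assumption 1.** There is $P\succ0$ with $A_i^\top PA_i\preceq P$ for all $i$.

**Assumption 2.** The inputs $v_0,v_1,\dots$ are i.i.d., with mean zero, positive definite covariance and finite moments of all orders.

We change coordinates so that $P=I$, and put $\sigma^2=\mathbb E|v_0|^2$. The moment assumption gives $\mathbb E\max_{j<N}|v_j|=N^{o(1)}$.

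### 2.3 Probabilistic Safety and the Safe Radius

Let $\lambda_k$ be the largest value of $|x_k|$ over all solutions with $x_0=0$ and given inputs. This is the function $\lambda_k^B$ of [1] for $B(x)=|x|$. Another initial state changes it by at most $|x_0|$.

**Definition 3 (Safe Radius).** The *safe radius* and its *exponent* are
$$W_N=\mathbb E\Big[\max_{1\le k\le N}\lambda_k\Big],\qquad \alpha=\limsup_{N\to\infty}\frac{\log W_N}{\log N}\in[0,1].$$

The maximum is $1$-Lipschitz in each input, so its variance is at most $N\sigma^2$ by the Efron–Stein inequality. Hence
$$\mathbb P\Big(\big|\max_{k\le N}\lambda_k-W_N\big|\ge t\sigma\sqrt N\Big)\le t^{-2}.\tag{2}$$
Thus $W_N$ separates safe from unsafe balls, up to $O(\sqrt N)$.

For comparison, suppose the matrix at step $k$ depends only on $v_0,\dots,v_{k-1}$. Then $|x_k|^2+(N-k)\sigma^2$ is a nonnegative supermartingale for $k\le N$. Radius $\Delta$ is therefore reached with probability at most $N\sigma^2/\Delta^2$.

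**Example 4 (Uncertain Damping).** Let $R$ be the planar rotation by $2\pi\theta$, and let
$$G(x,v)=\{\operatorname{diag}(1,\gamma)R^\top x+v:\gamma\in[0,1]\}.$$
The largest value of $|x^+|^2$ is at most $|R^\top x+v|^2+|v|^2$, so
$$\mathbb E\sup_{x^+\in G(x,v)}|x^+|^2\le|x|^2+2\sigma^2.\tag{3}$$
Even an adversary who sees the current input is thus confined to distances of order $\sqrt N$. We return to this system in Example 15.

### 2.4 Words and Adjoint Paths

Call the contractions $M_i=A_i^\top$ the *modes*. For a word $w=i_1\cdots i_k$ of length $|w|=k$, put $M_w=M_{i_k}\cdots M_{i_1}$. The *path* from $y_0$ along $w$ is given by $y_j=M_{i_j}y_{j-1}$ for $1\le j\le k$.

Write $\xi_j=v_{N-1-j}$. Expanding $\langle y_0,x_k\rangle$, which is affine in each selected matrix, gives
$$\lambda_k=\max_{|w|=k,\ |y_0|\le1}\ \sum_{j<k}\langle y_j,\xi_{N-k+j}\rangle .\tag{4}$$
Consequently, $\alpha$ cannot increase when we delete modes, or when we restrict the modes to a common invariant subspace and project the inputs onto it.

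For a set $\mathcal W$ of words, let $S_N(\mathcal W)$ be the supremum of $|\sum_{j<|w|}\langle y_j,\xi_{a+j}\rangle|$ over $w\in\mathcal W$, $|y_0|\le1$ and $0\le a\le N-|w|$. Then $W_N\le\mathbb ES_N(\text{all words})$.

**Definition 5 (Tame Words).** The set $\mathcal W$ is *tame* if $\mathbb ES_N(\mathcal W)\le C\sqrt N$ for all $N$.

The single letters form a tame set. Concatenating a bounded number of words from tame sets preserves tameness. So does concatenating arbitrarily many words from one tame set, provided all but the last satisfy $\|M_w\|\le s$ for a fixed $s<1$. The latter follows by summing a geometric series.

For a contraction $M$, define
$$E(M)=\ker(I-M^\top M),\quad F(M)=ME(M),\quad d(M)=\dim E(M).$$
The restriction of $M$ to $E(M)$ is its *isometric part*. By the singular value decomposition, $M$ maps $E(M)^\perp$ into $F(M)^\perp$ with some norm $\beta(M)<1$. We write $E(w)$ for $E(M_w)$, and similarly for $F,d,\beta$. Two properties follow directly.

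- **(P1)** The isometric part of a product is the composition of the isometric parts, as partially defined maps. In particular, $d$ of a product is at most $d$ of any factor.
- **(P2)** If a convergent sequence of contractions has a fixed isometric part and $\sup\beta<1$, then its limit has that isometric part.

A word is a *loop* at a subspace $F$ if it maps $F$ isometrically onto itself. It is *rotating* if its matrix has an eigenvalue of modulus one that is not a root of unity.

## 3 Bounds on the Safe Radius

For an orthogonal matrix $U$, the *$U$-variation* of a path is $\sum_j|y_{j+1}-Uy_j|$.

**Lemma 6.** Suppose that all paths from the unit ball along words in $\mathcal W$ of length at most $N$ have $U$-variation at most $V$. Then $\mathbb ES_N(\mathcal W)\le\sigma\sqrt{2N(V+2)}$.

*Proof.* Put $\zeta_j=U^{-j}\xi_j$ and fix $\tau>0$. Let $r_0=0$, let $r_{j+1}$ be the projection of $r_j+\zeta_j$ onto the ball of radius $\tau$, and put $g_j=r_j+\zeta_j-r_{j+1}$. Then
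$$|r_j+\zeta_j|^2\ge|r_{j+1}|^2+2\tau|g_j|.$$
Taking expectations and summing gives $\mathbb E\sum_{j<N}|g_j|\le N\sigma^2/(2\tau)$.

Shift a path to its starting time, and set its endpoint and all entries outside it to zero. The resulting sequence $y_0,\dots,y_N$ has $y_N=0$ and $U$-variation at most $V+2$. With $z_j=U^{-j}y_j$, summation by parts gives
$$\Big|\sum_{j<N}\langle y_j,\xi_j\rangle\Big|=\Big|\sum_{j<N}\langle z_j,g_j\rangle+\sum_{j<N}\langle z_j-z_{j+1},r_{j+1}\rangle\Big|\le\sum_{j<N}|g_j|+\tau(V+2).$$
The right side does not depend on the path. Take expectations and optimize $\tau$. ∎

For lower bounds we use, for deterministic vectors $b_j$,
$$\mathbb E\Big|\sum_j\langle b_j,\xi_j\rangle\Big|\ge c\Big(\sum_j|b_j|^2\Big)^{1/2}.\tag{5}$$
This follows from Assumption 2 and the inequality $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$.

**Lemma 7.** Let $\mathcal C$ be a nonempty set of unit vectors. Suppose that from each point of $\mathcal C$ there are two paths $y,y'$ of length $L$ such that

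1. both endpoints have norm at least $1-\eta$ and direction in $\mathcal C$;
2. $\sum_{j<L}|y_j-y_j'|^2\ge D^2$.

Then $W_{KL}\ge cKD$ for every positive integer $K$ with $K\eta\le\frac12$.

*Proof.* We build a path for (4) from $K$ blocks. In each block, scale the two available paths to the current norm and take the one with the larger sum against that block's inputs. The current norm is always at least $(1-\eta)^K\ge\frac12$.

The starting point of a block is independent of the inputs in that block. Conditionally on earlier blocks, the two sums $X,X'$ are therefore centered. By (5), $\mathbb E\max(X,X')=\frac12\mathbb E|X-X'|\ge cD$. ∎

**Lemma 8.**

(i) If $\|M_w\|<1$ for all words of some fixed length, then $\alpha=0$. Otherwise $\alpha\ge\frac12$.

(ii) If $\alpha<1$, then two loops at $F$ of equal length give the same path from every $y\in F$. In particular, at most one mode is orthogonal.

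*Proof.* (i) In the first case paths decay geometrically, so $W_N\le C\,\mathbb E\max_{j<N}|\xi_j|$. In the second case there are paths of unit vectors of every length. Apply (4) and (5) to such a path and its negative.

(ii) Let $u,w$ be the loops, assumed nonempty. Let $F_k\subseteq F$ be the subspace of initial vectors whose paths agree, at all times below $k|u|$, along all concatenations of $k$ words from $\{u,w\}$. These subspaces decrease, so they equal some $F_\infty$ for all large $k$.

Both $M_u$ and $M_w$ preserve $F_\infty$. Being orthogonal on $F$, they also preserve $F\cap F_\infty^\perp$. If this space were nonzero, Lemma 7 would apply to its unit sphere with $\eta=0$, a fixed $L$, and $D>0$ by compactness. This would give $\alpha=1$. Hence $F_\infty=F$. ∎

To describe near-returns, define for a contraction $M$ and unit vectors $e,f$
$$\delta(e,M,f)=\sqrt{2-2\langle f,Me\rangle}.$$
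This equals $|Me-f|$ when $|Me|=1$. It satisfies
$$\delta(e,M'M,h)\le\delta(e,M,f)+\delta(f,M',h).\tag{6}$$
To see this, let $T_My=(My,(I-M^\top M)^{1/2}y)$, which is an isometry. Then (6) is the triangle inequality for the unit vectors $(T_{M'}\oplus I)T_Me$, $(T_{M'}f,0)$ and $(h,0,0)$.

The next lemma turns dissipative near-returns into control of the phase.

**Lemma 9.** Let $M_w$ act on a plane $H$ as the rotation by $2\pi\theta$, with $\theta$ irrational. Let $e=e'+e''$ be a unit vector with $0\ne e'\in H$, $e''\perp H$ and $M_we''=e''$. Fix $s<1$ and $1\le\nu<\infty$. Suppose that for infinitely many denominators $q$ of $\theta$ there is a word $u$ with
$$|u|+q^-\le Cq^{1/\nu},\qquad s_2(M_u)\le s,\qquad \delta(e,M_u,\pm e)\le C/q$$
for one choice of sign. Then, for each such large $q$, there is $\ell$ with $|u|\le\ell\le Cq^{1/\nu}$ and
$$W_N\ge c\,\ell^{1/2}q^{3/2}\quad\text{for all }N\ge C\ell q^2.\tag{7}$$
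In particular, $\alpha\ge\frac{3\nu+1}{4\nu+2}\ge\frac23$.

*Proof.* The proof is given in Appendix A.1. ∎

## 4 Inclusions without Irrational Rotations

Together with Lemma 8, the following lemma shows that $\alpha\in\{0,\frac12,1\}$ when no word is rotating, in any dimension.

**Lemma 10.** Suppose that $\alpha<1$ and no word is rotating. Then the set of all words is tame, only finitely many isometric parts occur, and $\sup_w\beta(w)<1$.

*Proof.* We prove the three assertions for the words with $d(w)\ge r$, by downward induction on $r$.

For $r=n$, these are the empty word and the powers of the only orthogonal mode, if there is one. That mode has finite order, and Lemma 6 gives tameness.

Let $r<n$. Call a word $p$ a *piece* if $d(p)=r$ and its longest proper prefix has $d>r$. By induction and (P1), the pieces form a tame set and have finitely many isometric parts.

The pieces also satisfy $\beta(p)\le s$ for some $s<1$. Indeed, any sequence of pieces has a subsequence along which the last letter and the isometric part of the prefix are fixed, and the prefix matrices converge. By (P1) and (P2), the limit of the piece matrices has $d=r$. Its $(r+1)$st singular value is therefore below one, so $\beta$ cannot tend to one along the sequence.

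Now let $d(w)=r$. Factor $w$ from the left as $w=p_1\cdots p_kp'$, where the $p_i$ are pieces and $d(p')>r$. By (P1) and equality of dimensions,
$$E(p_1)=E(w),\qquad F(p_i)=E(p_{i+1}).$$
We treat initial vectors in $E(w)^\perp$ and in $E(w)$ separately, which suffices by linearity.

A vector in $E(w)^\perp$ enters each piece $p_i$ in $E(p_i)^\perp$, and shrinks there by the factor $s$. Hence $\beta(w)\le s$. By the geometric series, these vectors contribute $O(\sqrt N)$ to $\mathbb ES_N$.

For vectors in $E(w)$, note that $E(w),F(p_1),\dots,F(p_k)$ all belong to a fixed finite set $\mathcal F$ of subspaces. Cut this sequence at the last occurrence of its first element, advance by one piece, and repeat. This writes $p_1\cdots p_k$ as at most $|\mathcal F|$ loops at elements of $\mathcal F$ and at most $|\mathcal F|$ pieces.

For each $F\in\mathcal F$ that has a nonempty loop, fix one such loop $w_F$. Since $w_F$ is not rotating, its restriction to $F$ has finite order. The paths from $F$ along $w_Fw_F\cdots$ therefore have a common period. For any other loop $u$ at $F$, apply Lemma 8(ii) to $u^{|w_F|}$ and $w_F^{|u|}$. It shows that the paths from $F$ along $u$ are initial segments of these periodic paths.

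Thus loops induce finitely many maps on $F$, and $w$ has finitely many possible isometric parts. Finally, group the times by residue modulo the period. Doob's inequality shows that segments of the periodic paths contribute $O(\sqrt N)$ to $\mathbb ES_N$. The remaining pieces and $p'$ belong to tame sets, which completes the induction. ∎

## 5 Inclusions with Irrational Rotations

In the plane, the range containing the exponent can be read from the modes.

**Lemma 11.** Let $n=2$. Suppose the only orthogonal mode is the rotation $R$ by $2\pi\theta$, with $\theta$ irrational. Put $\nu=\nu(\theta)$, and let $\mathcal M$ be the set of modes with $d(M)=1$.

(a) If $\mathcal M$ is empty, then $W_N=O(\sqrt N)$ and $\alpha=\frac12$.

(b) If $\mathcal M$ is nonempty and every $M\in\mathcal M$ agrees with $R$ on $E(M)$, then $\frac{3\nu+1}{4\nu+2}\le\alpha\le\frac34$.

(c) Otherwise, $\alpha\ge\frac56$.

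*Proof.* (a) Every mode satisfies $|My-Ry|\le C(|y|-|My|)$. The $R$-variation is therefore bounded, and Lemmas 6 and 8 apply.

(b) Let $M\in\mathcal M$, and let the unit vector $e$ span $E(M)$. In an orthonormal basis starting with $e$, we have $R^{-1}M=\operatorname{diag}(1,t)$ with $|t|<1$. Hence
$$|My-Ry|^2\le C(|y|^2-|My|^2).$$
The other modes satisfy this too. By Cauchy–Schwarz, the $R$-variation over $N$ steps is at most $C\sqrt N$. Lemma 6 gives $W_N\le CN^{3/4}$.

For the lower bound, let $u$ consist of $M$ followed by $q^--1$ copies of $R$. Then $s_2(M_u)=|t|$ and $M_ue=R^{q^-}e$, so $\delta(e,M_u,e)\le C/q$. If $\nu'=1$ or $1\le\nu'<\nu$, then $q^-\le q^{1/\nu'}$ infinitely often. Apply Lemma 9 with each such $\nu'$.

(c) Choose $M\in\mathcal M$ and a unit vector $e\in E(M)$ with $Me\ne Re$. Let $q$ be a large denominator. For any unit vector $y$, choose $0\le k<q$ with $|R^ky-e|\le C/q$.

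Compare two paths of length $2q$ from $y$. One uses only $R$, and the other uses $M$ at time $k$ and $R$ otherwise. The second loses at most $Cq^{-2}$ in norm, because $|MR^ky|\ge|\langle e,R^ky\rangle|$. After time $k$, the two paths stay at distance at least $c$.

Lemma 7 applies to the whole unit circle with $D=c\sqrt q$ and $\eta=Cq^{-2}$. It gives $W_N\ge cq^{5/2}$ for some $N\le Cq^3$. ∎

The gap $(\frac12,\frac23)$ survives in one more dimension.

**Lemma 12.** If $n=3$ and $\alpha<\frac23$, then the set of all words is tame.

*Proof.* The proof is given in Appendix A.2. ∎

**Theorem 13.** Fix $n$ and an input law satisfying Assumption 2. As $\Sigma$ ranges over the systems satisfying Assumption 1, the exponent $\alpha$ takes exactly the values
$$\begin{array}{ll}
\{0,\tfrac12,1\}&\text{if }n=1,\\[2pt]
\{0,\tfrac12\}\cup[\tfrac23,\tfrac34]\cup[\tfrac56,1]&\text{if }n=2,\\[2pt]
\{0,\tfrac12\}\cup[\tfrac23,1]&\text{if }n=3,\\[2pt]
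\{0\}\cup[\tfrac12,1]&\text{if }n\ge4.
\end{array}$$
Every value is attained with $m\le2$. If $n\le3$ and $\alpha<\frac23$, then $W_N=O(\sqrt N)$.

*Proof.* Lemma 8 excludes $(0,\frac12)$. Suppose $\alpha<1$. If no word is rotating, as is always the case for $n=1$, Lemma 10 gives $W_N=O(\sqrt N)$.

For $n=2$, a rotating word is orthogonal. It is therefore a power of the only orthogonal mode, which must be an irrational rotation. Lemma 11 then applies. For $n=3$, use Lemma 12. This proves all the restrictions and the last assertion.

The scalar mode sets $\{0\}$, $\{1\}$ and $\{1,-1\}$ give the exponents $0$, $\frac12$ and $1$, by Lemmas 6 and 8. Examples 15–18 below give $[\frac23,\frac34]$ and $[\frac56,1]$ in dimension two, $[\frac23,1]$ in dimension three, and $(\frac12,\frac56)$ in dimension four. They hold for every admissible input law.

Finally, appending a zero block to every mode changes (4) by at most $\max_j|\xi_j|$. So every exponent persists in higher dimensions. ∎

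## 6 Examples

The upper bounds in this section use one counting estimate.

**Lemma 14.** Let $0<\nu<\infty$ and $T=N^{1/(2\nu+1)}$. Let $a_i,\epsilon_i\in[0,1]$ satisfy $a_{i+1}\le a_i\sqrt{1-\epsilon_i^2}$, and let $k_i\ge1$ satisfy $\sum k_i\le N$. If $\epsilon_i\ge cT^{-\nu}$ whenever $k_i\le T$, then
$$\sum a_i\le CN^{\frac{2\nu}{2\nu+1}},\qquad\sum a_i\epsilon_i\le CN^{\frac{\nu}{2\nu+1}}.$$

*Proof.* Since $a_i\epsilon_i^2\le2(a_i-a_{i+1})$, we have $\sum a_i\epsilon_i^2\le2$. At most $N/T$ indices have $k_i>T$, so $\sum a_i\le N/T+CT^{2\nu}$. The second bound follows by Cauchy–Schwarz. ∎

In the next three examples, $R$ is the rotation by $2\pi\theta$, with $\theta$ irrational, and $\nu=\nu(\theta)$.

**Example 15 (Uncertain Damping).** The system of Example 4 has modes $M_1=R$ and $M_2=R\Pi$. Its exponent is
$$\alpha=\frac{3\nu+1}{4\nu+2}.$$
Lemma 11(b) gives the lower bound, and also the upper bound if $\nu=\infty$. Otherwise fix $\nu'>\nu$.

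Suppose a path uses $M_2$ at times $t_1<t_2<\cdots$. Put $k_i=t_{i+1}-t_i$ and $a_i=|y_{t_i+1}|$. Then $y_{t_{i+1}}=\pm a_iR^{k_i}e_1$, and by (1),
$$a_{i+1}=a_i\sqrt{1-\epsilon_i^2},\qquad\epsilon_i=|\sin2\pi k_i\theta|\ge ck_i^{-\nu'}.$$
The $R$-variation is at most $2+\sum a_i\epsilon_i$. Lemmas 14 and 6 give $W_N\le CN^{(3\nu'+1)/(4\nu'+2)}$, and we let $\nu'$ decrease to $\nu$.

If $\theta$ is badly approximable, we may take $\nu'=1$. Moreover, (7) then holds for every large denominator, with $\ell$ comparable to $q$. Therefore
$$cN^{2/3}\le W_N\le CN^{2/3}\qquad\text{for all }N.$$
For such $\theta$, consider the ball of radius $N^{3/5}$. By (3), an adversary who sees only past and current inputs leaves it within $N$ steps with probability at most $2\sigma^2N^{-1/5}$. By (2), its probability of being unsafe in the sense of [1] tends to one.

**Example 16 (Sign Reversal).** For $M_1=R$ and $M_2=-R\Pi$, the exponent is
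$$\alpha=\frac{4\nu+1}{4\nu+2}.$$
The numbers $a_i$ are as in Example 15, but the $R$-variation is now bounded by $2+2\sum a_i$. Lemmas 14 and 6 give the upper bound, which is trivial if $\nu=\infty$.

For the lower bound, let $q$ be a large denominator. Let $\mathcal C$ consist of the unit vectors within angle $4\pi/q^+$ of the line $\mathbb Re_1$. Let $g$ be the letter $2$ followed by $q-1$ letters $1$, so that $M_g=-R^q\Pi$.

Compare the words $gg$ and $g1^q$. Their paths from $\mathcal C$ end in the directions $\pm R^qe_1$ and $\pm R^{2q}e_1$, which lie in $\mathcal C$. They lose at most $C(q^+)^{-2}$ in norm, and they are at distance at least one for $q<j<2q$.

Lemma 7 gives $W_N\ge cq^{1/2}(q^+)^2$ for some $N\le Cq(q^+)^2$. Now choose denominators with $\log q^+/\log q\to\nu$.

**Example 17 (Three Dimensions).** On $\mathbb R^2\oplus\mathbb R$, let
$$M_1=R\oplus0,\qquad M_2y=\langle y,e_1\rangle e_3+\langle y,e_3\rangle R^2e_1.$$
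The exponent is
$$\alpha=\frac{2\nu}{2\nu+1}.$$
For the upper bound assume $\nu<\infty$. A path from $e_3$ lies in $\mathbb R^2$ after one step, so by linearity it suffices to treat paths from $\mathbb R^2$.

The mode $M_2$ sends $y\in\mathbb R^2$ to the third axis. The next step either annihilates it or returns it to $R^2\Pi y$. The path is thus a path of Example 15, possibly cut short, altered only at the times $t_i+1$. By Lemma 14, the alterations have total size at most $CN^{2\nu'/(2\nu'+1)}$ for each $\nu'>\nu$. Their contribution to (4) is at most this size times $\max_j|\xi_j|$. Since $\frac{3\nu+1}{4\nu+2}\le\frac{2\nu}{2\nu+1}$, the upper bound follows.

For the lower bound, repeat Example 16 with $g$ consisting of two letters $2$ followed by $q-2$ letters $1$. Then $M_g=R^q\Pi$ on $\mathbb R^2$. The two paths are orthogonal at time $q+1$, so we may take $D=1$. Hence $W_N\ge c(q^+)^2$ for some $N\le Cq(q^+)^2$.

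**Example 18 (Two Frequencies).** Fix any $\nu\in(0,1)$. We construct two modes on $\mathbb R^4$ with
$$\alpha=\frac{4\nu+1}{4\nu+2}.$$
These values fill $(\frac12,\frac56)$. The construction uses two rotations whose good time scales alternate.

Put $Q_0=Q_1=Q_2=Q_3=1$. For $j\ge2$, let $Q_{j+2}=b_jQ_j+Q_{j-2}$, where $b_j$ is the least positive even integer for which $Q_{j+2}\ge2^{\nu^{-j-2}}$. All $Q_j$ are odd. Since $Q_{j+2}\le2^{\nu^{-j-2}}+3Q_j$, the number $Q_j$ is comparable to $2^{\nu^{-j}}$. So $Q_{j-1}$ is comparable to $Q_j^\nu$.

The even-indexed and odd-indexed terms are the denominators of two irrationals $\theta_0$ and $\theta_1$. Let $R_0,R_1$ be the corresponding rotations. On $\mathbb R^2\oplus\mathbb R^2$, put
$$M_1=R_0\oplus R_1,\qquad M_2(z_0,z_1)=\big(\langle z_1,e_2\rangle R_0e_1,\ \langle z_0,e_2\rangle R_1e_1\big).$$

For the upper bound, it suffices to treat paths starting in one of the two planes. Each use of $M_2$ changes the plane. Define $a_i,k_i$ as in Example 15. Now $\epsilon_i=|\cos2\pi k_i\theta|$, where $\theta\in\{\theta_0,\theta_1\}$ belongs to the current plane.

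Let $N$ be large and $T=N^{1/(2\nu+1)}$. Choose $j$ with $Q_j<8T\le Q_{j+1}$. One of the two irrationals, say $\theta$, has consecutive denominators $Q_{j-1}$ and $Q_{j+1}$. Since $Q_{j-1}$ is odd, every $k\le T$ satisfies
$$|\cos2\pi k\theta|\ge\big\|2k\theta-\tfrac12\big\|_{\mathbb Z}\ge\frac1{2Q_{j-1}}-\frac{2k}{Q_{j-1}Q_{j+1}}\ge\frac1{4Q_{j-1}}\ge cT^{-\nu}.$$
Lemma 14 therefore applies to the visits to this plane. The planes alternate and $a_i$ is nonincreasing, so the full sum $\sum a_i$ is at most $CN^{2\nu/(2\nu+1)}$. The $M_1$-variation is at most $2+2\sum a_i$, and Lemma 6 gives the upper bound.

For the lower bound, put $Q=Q_j$ with $j$ large. In either plane, any $Q$ consecutive rotations bring a direction within $C/Q_{j-1}\le CQ^{-\nu}$ of $e_2$. From any unit vector in the first plane, compare two paths of length $4Q$. One uses only $M_1$. The other waits for such an approach to $e_2$, changes plane, and rotates for $Q$ steps. It then waits for another approach, changes back, and rotates until the end.

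Lemma 7 applies with $\eta=CQ^{-2\nu}$ and $D=c\sqrt Q$. It gives $W_N\ge cQ^{2\nu+1/2}$ for some $N\le CQ^{2\nu+1}$, as required.

## 7 Conclusion

Under Assumptions 1 and 2, we have found all upper growth exponents of the safe radius against an adversary with foresight. A quadratic certificate alone does not control the exponent, which can depend on the arithmetic of a frequency. In dimensions two and three, however, whole intervals above $\frac12$ are impossible. We have not treated lower growth exponents, matrix sets with infinitely many extreme points, or singular input covariances such as that of the scalar input in the example of [1].

## Appendix A. Remaining Proofs

### A.1 Proof of Lemma 9

Let $q$ be large. Since $\||w|q^-\theta\|_{\mathbb Z}\ge1/(2q)$, one of the words $uu$ and $uuw^{q^-}$ has a length $\ell$ with $\|\ell\theta\|_{\mathbb Z}\ge1/(4q)$. Replace $u$ by that word. We still have $s_2(M_u)\le s$, and (6) gives $\langle e,M_ue\rangle\ge1-Cq^{-2}$. Choose an integer $1\le r\le q$ with $\|r\ell\theta\|_{\mathbb Z}\ge\frac14$.

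*Powers of $u$.* Write $M_u$ in blocks along $\mathbb Re\oplus e^\perp$. Since $M_u$ is a contraction, its off-diagonal blocks have norm at most $C/q$. Deleting them changes singular values by at most $C/q$. So the block on $e^\perp$ has norm at most $s'=(1+s)/2$.

For $|y|\le1$, write $M_u^ky=a_ke+h_k$ with $h_k\perp e$. Then
$$|h_k|\le(s')^k|h_0|+C/q,\qquad|a_{k+1}-a_k|\le Cq^{-2}+C|h_k|/q.$$
Put $K=r|w|+q$, so that $q\le K\le Cq$. Summing these bounds gives
$$|M_u^ke-e|\le C/q\quad(0\le k\le K),\qquad\|M_u^K-ee^\top\|\le C/q.\tag{8}$$

*Two words.* Choose an integer $J$ with $\ell(r+q)\le J<\ell(r+q)+q$ and $\|J\theta\|_{\mathbb Z}\le2/q$. Both $M_w^J$ and its transpose move $e$ by at most $C/q$. The words $u^Kw^J$ and $w^Ju^K$ have the same length $L\le C\ell q$. By (8), their matrices are within $C/q$ of $ee^\top$.

They therefore satisfy the first condition of Lemma 7, with $\eta=C/q$, on
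$$\mathcal C=\{y:|y|=1,\ \langle y,e\rangle\ge1-1/q\}.$$

*Separation.* Put $T=r\ell|w|$, which is a multiple of both $|u|$ and $|w|$. Each of $u^K$ and $w^J$ has length at least $T+\ell q$. Let $y,y'$ be the paths from $e$ along $u^K$ and $w^J$, and let $0\le j<\ell q$.

By (8), $|y_{j+T}-y_j|\le|M_u^{r|w|}e-e|\le C/q$. On the other hand, every prefix of $w^J$ is isometric on $H$, so
$$|y'_{j+T}-y'_j|=|M_w^{r\ell}e'-e'|\ge\sqrt2\,|e'|.$$
It follows that $|y_j-y_j'|+|y_{j+T}-y'_{j+T}|\ge c$. Starting from another point of $\mathcal C$ moves each path by at most $\sqrt{2/q}$, so this inequality persists. Hence we may take $D=c\sqrt{\ell q}$.

Lemma 7 with $\lfloor cq\rfloor$ blocks proves (7). The bound on $\alpha$ follows because $(t+3)/(2t+4)$ is decreasing in $t=\log\ell/\log q$, and $t\le1/\nu+o(1)$. ∎

### A.2 Proof of Lemma 12

By Lemma 10, we may assume that some word is rotating. By Lemma 8, at most one mode is orthogonal. We always use Lemma 9 with $\nu=1$.

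**Case 1: some mode $U$ is orthogonal of infinite order.** Choose coordinates so that $U=R\oplus(\pm1)$ on $H\oplus\mathbb Re_3$, where $R$ is an irrational rotation. Let $\Gamma$ be the group of rotations about $e_3$, and call multiples of $e_3$ *vertical*. We first show:

> $(*)$ Let $X$ be a product of modes and elements of $\Gamma$, with $s_2(X)<1$. Every unit vector $e$ with $Xe=\pm e$ is vertical.

Let $q$ be a denominator for the angle of $U^2$. Replace each factor from $\Gamma$ by a power $U^{2k}$, with $0\le k<q$, at distance at most $C/q$ from it. The resulting word $u$ has $|u|\le Cq$ and $s_2(M_u)\le s_2(X)+C/q$. Applying (6) along the successive images of $e$ under the factors of $X$ gives $\delta(e,M_u,\pm e)\le C/q$. If $e$ were not vertical, Lemma 9 would give $\alpha\ge\frac23$. This proves $(*)$.

Call a mode *split* if it is block diagonal on $H\oplus\mathbb Re_3$, and each block either equals the corresponding block of $U$ or has norm below one.

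*A mode $M$ with $Me_3=\pm e_3$ is split.* It is block diagonal because it is a contraction. Its vertical block equals that of $U$ by Lemma 8(ii). Restrict $U$ and $M$ to $H$. Lemmas 8(ii) and 11 show that the other block equals $R$ or has norm below one.

*A mode $M$ with $d(M)=2$ is split.* Put $E=E(M)$. The linear functional $\langle e_3,My-y\rangle$ vanishes at some unit vector $e\in E$. Hence there is $g\in\Gamma$ such that $Y=gM$ fixes $e$. If $e$ is vertical, the preceding paragraph applies.

Otherwise $(*)$ gives $s_2(Y^2)=1$, which forces $YE=E$. An isometry of a plane that fixes a unit vector is the identity or a reflection, so $Y^2=I$ on $E$. If $E=H$, then $M$ is a loop at $H$ and is split by Lemma 8(ii).

If $E\ne H$, choose $h\in\Gamma$ with $hE\ne E$, and a unit vector $f\in E\cap h^{-1}E$. The product $X=h^{-1}Y^2hY^2$ fixes $f$ and has $d(X)=1$. The product $YXY$ fixes $Yf$ and also has $d=1$. By $(*)$, both $f$ and $Yf$ are vertical. Hence $Me_3=\pm e_3$, and $M$ is split.

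*Words in split modes form a tame set.* The telescoping estimate of Lemma 11(a), applied to each block, bounds their $U$-variation.

*The other modes force decay.* Let $\mathcal K$ be the closure of the set of matrices of words in split modes, including the empty word. Its elements are block diagonal contractions. So if $Z\in\mathcal K$ and $|Zy|=|y|$, then $Zy=\pm gy$ for some $g\in\Gamma$.

Consider a product of $m+1$ non-split modes separated by elements of $\mathcal K$, and suppose it preserves the norm of a unit vector. Some non-split mode $M$ occurs twice, and necessarily $d(M)=1$. Let the unit vector $e$ span $E(M)$. In the part between the two occurrences, replace the factors from $\mathcal K$ by the corresponding elements of $\Gamma$. This gives a product $X$ of modes and rotations with $XMe=\pm e$. Applying $(*)$ to $XM$ and $MX$ shows that $e$ and $Me$ are vertical. Then $M$ is split, a contradiction.

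By compactness, all these products have norm at most some $s<1$. Cut an arbitrary word after every $m+1$ non-split letters. The segments form a tame set, and all but the last have norm at most $s$. Hence the set of all words is tame.

**Case 2: no mode is orthogonal of infinite order.** Then no rotating word is orthogonal. Each rotating word $w$ therefore has the form $M_w=R_w\oplus t$, with $R_w$ an irrational rotation of the plane $E(w)$ and $|t|<1$.

*All rotating words have the same plane.* Suppose $w,w'$ have different planes $H,H'$. Since $n=3$, there is a unit vector $e\in H\cap H'$. For a denominator $q$ for the angle of $R_w$, Dirichlet's theorem gives $1\le k\le q$ with $\|R_{w'}^k-I\|\le C/q$.

The word $u=(w')^kw^q$ has $|u|\le Cq$, and $\delta(e,M_u,e)\le C/q$ by (6). As $q\to\infty$, every limit point of $M_u$ is $I_{H'}\oplus t'$, with $|t'|<1$, followed by the orthogonal projection onto $H$. Such a matrix has $d=1$, so $\limsup s_2(M_u)<1$. Lemma 9 gives a contradiction.

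Let $H$ be the common plane. If $w=ab$ is rotating, then so is $ba$, with plane $M_aH$. Hence every letter of a rotating word is a loop at $H$. Call the modes that are loops at $H$ *turning*. By Lemma 8(ii), they all restrict to the same map $R$ on $H$, and $R$ must be an irrational rotation. Each is thus $R\oplus t$ with $|t|<1$.

Words in turning modes have bounded $(R\oplus1)$-variation, so they form a tame set. The remaining modes generate no rotating word, so Lemma 10 applies to them. We claim that
$$\sup\|M_{ibj}\|<1,\tag{9}$$
where $i,j$ are turning letters and $b$ is a nonempty word in the remaining modes.

Suppose not. By Lemma 10, we may take a maximizing sequence along which $i$, $j$ and the isometric part of $b$ are fixed and $M_b$ converges. By (P1) and (P2), some such word $g=ibj$ has $d(g)\ge1$. Both $E(g)$ and $F(g)$ lie in $H$.

If $d(g)=2$, then $b$ is a loop at $H$. Comparing it with $i^{|b|}$ in Lemma 8(ii) shows that its first letter is turning, which is false.

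If $d(g)=1$, let the unit vector $e$ span $E(g)$. For each denominator $q$ for the angle of $R$, choose $0\le k<q$ with $|R^kM_ge-e|\le C/q$. Lemma 9 applies to $u=gi^k$ and gives $\alpha\ge\frac23$. This contradiction proves (9).

Finally, divide an arbitrary word into maximal runs of turning and of non-turning letters, and group the runs in fours. The groups form a tame set. Each complete group contains a factor $ibj$, so by (9) its norm is bounded away from one. Hence the set of all words is tame. ∎
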